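\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath,amsthm,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\cl}{cl}

\title{Decomposable Submodular Function Minimization with Fewer Oracle Calls using Rounded Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a sum $F$ of $r$ submodular functions on $n$ elements, given a discrete minimization oracle for each summand. To reach accuracy $\eta$, subgradient methods make order $1/\eta^2$ calls, while the known bounds for total variation methods grow polynomially with $n$. We replace total variation by an unbiased rounding of it, and combine this with a splitting method whose weights are updated multiplicatively. With $M=\max F-\min F$, the expected error is at most $\eta$ after $T=O(M\log(nr)/\eta)$ iterations and $O(T^{3/2})$ calls per summand. For integer-valued summands, a second algorithm finds an exact minimizer with $\tilde O(M)$ calls per summand. Lower bounds for two summands show that the first number of iterations and the second number of calls are optimal up to logarithmic factors.
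\end{abstract}

\section{Introduction}

A set function $F$ on $V=\{1,\dots,n\}$ is submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B\subseteq V$. Cuts, coverage functions and matroid ranks are standard examples~\cite{bach,fujishige}. Submodular function minimization (SFM) takes polynomial time, but general algorithms are too slow for the ground sets met in vision and learning. There, the objective is often a sum of simpler submodular functions, and the problem is to find a set attaining
\[
F^*=\min_{A\subseteq V}F(A),\qquad F=\sum_{i=1}^rF_i,\qquad F_i(\varnothing)=0 .
\]

Kumar, Bach and Pock~\cite{kbp} measure the cost of this problem in discrete minimizations of the summands. Their algorithms solve a box-constrained total variation problem for each summand at each iteration. After $t$ accelerated iterations with a box of radius $\varepsilon$, the error is
\begin{equation}\label{eq:kbp}
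O\Big(\frac{\Delta\sqrt n}{t}+\frac{\Delta^2}{\varepsilon t^2}\Big),\qquad
\Delta^2=r\sum_{i,j}\big[F_i(\{j\})+F_i(V\setminus\{j\})-F_i(V)\big]^2 .
\end{equation}
The box saves many discrete calls in their experiments, but the worst-case cost of one total variation problem is still of order $n$. Accuracy $\eta$ is thus guaranteed after $O(n\cdot\Delta\sqrt n/\eta)$ calls per summand. We improve both factors of this product.

\paragraph{Problem setting and approach.}
A \emph{call} to summand $i$ takes $u\in\rb^n$ and returns a set in
\begin{equation}\label{eq:oracle}
\argmin_{A\subseteq V}\ F_i(A)-u(A),\qquad\text{where } u(A)=\textstyle\sum_{j\in A}u_j .
\end{equation}
In~\cite{kbp}, every call also returns a dual certificate. We only need one initial point in each base polytope. Arithmetic is exact, $\log$ is the natural logarithm, and $\tilde O$ hides logarithmic factors.

We never solve a total variation problem. Instead, we compute $k$ of the level sets of its solution on a randomly shifted grid. The result is unbiased both for the solution and for its Lov\'asz extension, so it causes a relative error of order $1/k^2$ per iteration. Hence $k=O(\sqrt T)$ suffices for $T$ iterations. To reduce $T$, we give each pair of a summand and an element its own weights. This replaces the Euclidean size of the base polytopes by their $\ell_1$ size, which is controlled by the range of $F$.

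\paragraph{Related work.}
Dual decomposition~\cite{komodakis} uses one call per summand and iteration, and order $1/\eta^2$ iterations. The same holds for its mirror descent variants~\cite{beck}. Rates in $1/\eta$ come from smoothing or total variation oracles~\cite{stobbe,jegelka,kbp}, with constants that grow polynomially with $n$. Total variation can be approximated by logarithmically many passes of bisection~\cite{hochbaum,jegelka}. A pass, however, minimizes up to $n$ different minors of $F_i$, and is not a single call to~\eqref{eq:oracle}.

Other methods depend logarithmically on $1/\eta$ and polynomially on the dimension. They use $\tilde O(nr)$ total variation calls~\cite{env}, or $\tilde O(n)$ discrete calls when $r=2$~\cite{lsw}. If $F_i$ depends on $n_i$ elements, they use $\tilde O(\max_in_i^2\sum_in_i^2)$ discrete calls~\cite{axiotis} or $\tilde O(\sum_in_i)$ subgradients~\cite{dong}. These remain preferable for small supports or very high accuracy.

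The idea of weighting a quadratic by multiplicatively updated dual variables is due to Sherman~\cite{sherman}, who used it for explicit bilinear games; see also~\cite{jt}. Our update is a different one, designed for rounded proximal steps. It uses pairs of weights as in~\cite{kw} and a potential in the style of coin betting~\cite{op}. Our integer algorithm uses the augmenting paths of~\cite{fz,kolmogorov}, together with two ideas from matroid intersection: Cunningham's bound on path lengths~\cite{cunningham} and the discovery of arcs by bisection~\cite{clssw,nguyen}.

\paragraph{Contributions.}
Let $M$ be a known upper bound on $\max F-\min F$.
\begin{itemize}
\item Our main result, Proposition~\ref{prop:main}, gives expected error $\eta$ with
\[
O\Big(\frac{M\log(nr)}{\eta}\Big)\text{ iterations and }
O\Big(\Big(\frac{M\log(nr)}{\eta}\Big)^{3/2}\Big)\text{ calls per summand.}
\]
To our knowledge, this is the first bound on the number of calls that is subquadratic in $1/\eta$ and polylogarithmic in $n$.
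\item For integer-valued summands, $O((r+\log n)M\log(2M))$ calls in total give an exact minimizer (Proposition~\ref{prop:integer}).
\item Already for $r=2$, any algorithm needs $\Omega(M)$ calls in the integer case, and $\Omega(M/\eta)$ rounds in general, even with total variation oracles (Propositions~\ref{prop:calls} and~\ref{prop:rounds}).
\end{itemize}
We do not know whether the exponent $3/2$ is optimal for real-valued summands.

\section{Review of Submodular Function Minimization}

The facts in the next two paragraphs hold for every submodular $F$ with $F(\varnothing)=0$; see~\cite{bach,fujishige}.

\paragraph{Base polytope.}
The \emph{bases} of $F$ are the points of
\[
B(F)=\{s\in\rb^n:\ s(V)=F(V),\ s(A)\le F(A)\text{ for all }A\subseteq V\}.
\]
They satisfy $F(V)-F(V\setminus\{j\})\le s_j\le F(\{j\})$. A set $A$ is \emph{tight} for $s$ if $s(A)=F(A)$. Tight sets are closed under union and intersection. For any chain of sets, the greedy algorithm gives a base for which the whole chain is tight, and this base is integral if $F$ is. Every base satisfies $s_-(V):=\sum_j\min(s_j,0)\le F^*$.

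A \emph{certificate} for an answer $A$ to~\eqref{eq:oracle} is a base $s$ of $F_i$ for which $A$ is tight, with $s\le u$ on $A$ and $s\ge u$ outside $A$.

\paragraph{Lov\'asz extension.}
This is the convex function $f(x)=\max_{s\in B(F)}s^\top x$. Its subgradients at $x$ are the maximizing bases. On $[0,1]^n$,
\begin{equation}\label{eq:levels}
f(x)=\int_0^1F(\{x>\theta\})\,d\theta\ \ge\ F^*,
\end{equation}
where $\{x>\theta\}=\{j:x_j>\theta\}$. We write $f_i$ for the extension of $F_i$, so that $f=\sum_if_i$.

\paragraph{Size of the base polytopes.}
Fix initial bases $c_i\in B(F_i)$, obtained from one certificate or one greedy pass each. Our bounds use any known $D>0$ such that
\begin{equation}\label{eq:D}
\sum_{i=1}^r\ \max_{s_i\in B(F_i)}\|s_i-c_i\|_1\le D .
\end{equation}
Whatever the decomposition, the range of the sum provides such a number.

\begin{proposition}\label{prop:size}
Inequality~\eqref{eq:D} holds with $D=8M$.
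\end{proposition}
\begin{proof}
The function $G_i=F_i-c_i$ is submodular and nonnegative. For $s_i\in B(F_i)$ we have $(s_i-c_i)(V)=0$, so
\[
\|s_i-c_i\|_1=2\max_A\,(s_i-c_i)(A)\le2\max G_i .
\]
We bound this by the random set argument of~\cite{fmv}. Fix $A$ and let $X$ be a uniform subset of $V$. Then
\begin{align*}
G_i(X)+G_i(X\triangle A)&\ge G_i(A\cup X),\\
G_i(A\cup X)+G_i(A\cup(V\setminus X))&\ge G_i(A).
\end{align*}
Since $X\triangle A$ and $V\setminus X$ are also uniform, $G_i(A)\le4\,\E G_i(X)$. Finally,
$\sum_i\E G_i(X)=\E F(X)-\frac12(F(\varnothing)+F(V))\le M$.
\end{proof}

\section{Fast Minimization with Rounded Total Variation}

We first construct the rounded oracle for one summand. We then define the weights that couple the summands, and give the two algorithms.

\subsection{Single submodular function}

Let $u_1,\dots,u_n:[0,1]\to\rb$ be continuous and strictly decreasing, and let
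\begin{equation}\label{eq:tv}
\tilde x=\argmin_{x\in[0,1]^n}\ f_i(x)-\sum_{j=1}^n\int_0^{x_j}u_j(\theta)\,d\theta .
\end{equation}
When the $u_j$ are affine with a common slope, this is the constrained total variation problem of~\cite{kbp} after a change of variables. Algorithm~\ref{alg:round} rounds $\tilde x$ without computing it. It relies on the classical description of the level sets of $\tilde x$~\cite{cd,bach}, which we reprove below.

\begin{algorithm}[htb]
\caption{Rounded total variation}\label{alg:round}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a summand $F_i$, functions $u_1,\dots,u_n$, an integer $k\ge1$.
\STATE Draw $U$ uniformly in $(0,1)$ and set $\theta_\ell=(\ell-U)/k$ for $\ell=1,\dots,k$.
\STATE For each $\ell$, call~\eqref{eq:oracle} with the vector $(u_j(\theta_\ell))_{j\in V}$ to get a set $A_\ell$.
\STATE \textbf{Output:} $x=\frac1k\sum_\ell1_{A_\ell}$.
\end{algorithmic}
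\end{algorithm}

\begin{proposition}\label{prop:round}
Almost surely $A_\ell=\{\tilde x>\theta_\ell\}$ for all $\ell$. The output satisfies
\[
\E x=\tilde x,\qquad \E f_i(x)=f_i(\tilde x),\qquad \E(x_j-\tilde x_j)^2\le\frac1{4k^2}\quad(j\in V).
\]
Moreover, for every $z\in[0,1]^n$,
\begin{equation}\label{eq:vi}
\sum_ju_j(\tilde x_j)(z_j-\tilde x_j)\le f_i(z)-f_i(\tilde x).
\end{equation}
\end{proposition}
\begin{proof}
By optimality, there is $s\in B(F_i)$ with $s^\top\tilde x=f_i(\tilde x)$ and
\begin{equation}\label{eq:kkt}
(s_j-u_j(\tilde x_j))(\xi-\tilde x_j)\ge0\qquad\text{for all }j\in V,\ \xi\in[0,1].
\end{equation}
Together with $s^\top z\le f_i(z)$, this gives~\eqref{eq:vi}.

Let $\theta\in(0,1)$ differ from all coordinates of $\tilde x$, and let $S=\{\tilde x>\theta\}$. By~\eqref{eq:levels}, the nonnegative function $\xi\mapsto(F_i-s)(\{\tilde x>\xi\})$ has integral zero. It is constant near $\theta$, so $S$ is tight. Put $v_j=u_j(\theta)$. By~\eqref{eq:kkt}, we have $s_j\le u_j(\tilde x_j)<v_j$ on $S$ and $s_j\ge u_j(\tilde x_j)>v_j$ outside $S$. Thus, for $A\ne S$,
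\[
F_i(A)-v(A)\ge(s-v)(A)>(s-v)(S)=F_i(S)-v(S).
\]
This proves the first claim.

The sets $A_\ell$ are therefore nested, so $f_i(x)=\frac1k\sum_\ell F_i(A_\ell)$. Each $\theta_\ell$ is uniform on $(\frac{\ell-1}k,\frac\ell k)$. Hence $\E x_j=\int_0^11[\tilde x_j>\theta]\,d\theta=\tilde x_j$, and $\E f_i(x)=f_i(\tilde x)$ by~\eqref{eq:levels}. For each $j$, at most one of the indicators $1[\tilde x_j>\theta_\ell]$ is not constant, which bounds the variance.
\end{proof}

\subsection{Sum of submodular functions}

We keep a copy $x_i\in[0,1]^n$ for each summand and a consensus vector $w$. The disagreement between $x_{ij}$ and $w_j$ is recorded in a \emph{cell}. A cell is a triple $\sigma=(p_0,p_1,y)$ of two weights $p_0,p_1>0$ and a position $y\in[0,1]$. Its mass is $|\sigma|=p_0+p_1$. For $b\in\{0,1\}$ and $z\in[0,1]$, define
\[
\pi_b(y,z)=1+(b-y)(z-y),\qquad H_\sigma(z)=p_0\pi_0(y,z)+p_1\pi_1(y,z).
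\]
The affine function $H_\sigma$, evaluated at a minimizer, will be our potential. \emph{Moving} $\sigma$ to $x\in[0,1]$ rescales the weights and exchanges them:
\[
\sigma[x]=\big(p_1\pi_1(y,x),\ p_0\pi_0(y,x),\ x\big).
\]
The move changes the slope of $H_\sigma$ by
\[
g_\sigma(x)=\sum_{b\in\{0,1\}}p_b\big[\pi_b(y,x)(1-b-x)-(b-y)\big].
\]

\begin{proposition}\label{prop:cell}
For every cell $\sigma$ and all $x,y,z\in[0,1]$:
\begin{itemize}
\item[(a)] $\frac34\le\pi_b(y,z)\le2$, so that $\sigma[x]$ is a cell and $H_\sigma(z)\ge\frac34|\sigma|$;
\item[(b)] $H_{\sigma[x]}(z)-H_\sigma(z)=g_\sigma(x)(z-x)$;
\item[(c)] $-3|\sigma|\le g_\sigma'(x)\le-\frac34|\sigma|$ and $|g_\sigma''(x)|\le2|\sigma|$;
\item[(d)] if $\sigma$ is obtained from $(\beta,\beta,\frac12)$ by successive moves to $x^1,w^1,\dots,x^t,w^t$, then $|\sigma|\ge\beta e^{|d|-3/8}$, where $d=\sum_{\tau=1}^t(w^\tau-x^\tau)$.
\end{itemize}
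\end{proposition}
\begin{proof}
(a) We have $y(y-z)\in[-\frac14,1]$, and $\pi_1(y,z)=\pi_0(1-y,1-z)$.

(b) Both sides are affine in $z$, have slope $g_\sigma(x)$, and vanish at $z=x$.

(c) Differentiating,
\[
g_\sigma'(x)=p_0\big[-1+y(2x-1-y)\big]+p_1\big[-1-(1-y)(2x-y)\big].
\]
Both brackets lie in $[-3,\,-1+y(1-y)]$. Their derivatives are $2y$ and $-2(1-y)$.

(d) The function $z\mapsto e^{-(b-z)^2/2}$ is concave on $[0,1]$, so it lies below its tangent at $y$. This reads
\[
\log\pi_b(y,z)\ge\tfrac12(b-y)^2-\tfrac12(b-z)^2 .
\]
Put $w^0=\frac12$. The moves to $x^\tau$ and $w^\tau$ together multiply $p_b$ by $\pi_b(w^{\tau-1},x^\tau)\,\pi_{1-b}(x^\tau,w^\tau)$. Since $(1-b-z)^2-(b-z)^2=(1-2b)(1-2z)$, the logarithm of this factor is at least
\[
(1-2b)(w^\tau-x^\tau)+\tfrac12(b-w^{\tau-1})^2-\tfrac12(b-w^\tau)^2 .
\]
Summing over $\tau$ gives $\log(p_b/\beta)\ge(1-2b)d+\frac18-\frac12$ for both values of $b$.
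\end{proof}

\subsection{Optimization algorithm for all $r$}

Algorithm~\ref{alg:main} moves the cells alternately to the copies and to the consensus vector. By Proposition~\ref{prop:cell}(c), the functions passed to Algorithm~\ref{alg:round} are strictly decreasing. So is $h_j$, and finding its zero means solving a polynomial equation of degree at most two. All the calls of an iteration can be made in parallel.

\begin{algorithm}[htb]
\caption{Splitting with rounded total variation}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} bases $c_i$, a number of iterations $T$, and $\beta>0$.
\STATE Set $k=\lceil2\sqrt T\rceil$ and $\sigma_{ij}=(\beta,\beta,\frac12)$ for all $i,j$.
\FOR{$t=1,\dots,T$}
\STATE For each $i$, get $x_i^t$ from Algorithm~\ref{alg:round} with $u_j=c_{ij}+g_{\sigma_{ij}}$ and a fresh $U$.
\STATE Set $\sigma_{ij}\leftarrow\sigma_{ij}[x_{ij}^t]$ for all $i,j$.
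\STATE For each $j$, let $h_j=\sum_i(g_{\sigma_{ij}}-c_{ij})$. Let $w_j^t$ be $0$ if $h_j(0)\le0$, be $1$ if $h_j(1)\ge0$, and be the zero of $h_j$ in $(0,1)$ otherwise.
\STATE Set $\sigma_{ij}\leftarrow\sigma_{ij}[w_j^t]$ for all $i,j$.
\ENDFOR
\STATE \textbf{Output:} $A=\{\frac1T\sum_tw^t>\theta\}$, with $\theta$ uniform in $(0,1)$.
\end{algorithmic}
\end{algorithm}

\subsection{The special case of integer values}\label{sec:integer}

Suppose that the $F_i$ and the $c_i$ are integral. We maintain integral bases $s_i\in B(F_i)$, starting from $c_i$, and write $s=\sum_is_i$ and $G_i=F_i-s_i\ge0$. Let $\cl_i(S)$ be the smallest superset of $S$ that is tight for $s_i$. One call computes it, because it is the unique minimizer of
\[
G_i(A)+|S\setminus A|+|A|/(n+1).
\]
Indeed, the first two terms form a nonnegative integer that vanishes exactly on tight supersets of $S$, and the last term is below one. Also $\cl_i(S\cup S')=\cl_i(S)\cup\cl_i(S')$. Given $j'\in\cl_i(S)$, bisection therefore finds $j\in S$ with $j'\in\cl_i(\{j\})$ in $\lceil\log_2n\rceil$ calls. The algorithm repeats the following phase.

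\paragraph{Search.}
Let $S_0=\{j:s_j<0\}$. For $\ell=0,1,\dots$, compute $K_{i,\ell}=\cl_i(S_\ell)$ for all $i$, and $S_{\ell+1}=\bigcup_iK_{i,\ell}$. If $S_{\ell+1}=S_\ell$, output $S_\ell$ and halt. If $S_{\ell+1}$ contains an element at which $s$ is positive, put $L=\ell+1$, name that element $j_L$, and augment.

\paragraph{Augmentation.}
For $\ell=L-1,\dots,0$, choose $i_\ell$ with $j_{\ell+1}\in K_{i_\ell,\ell}$, and find $j_\ell\in S_\ell$ with $j_{\ell+1}\in\cl_{i_\ell}(\{j_\ell\})$. Once the whole path is found, add $1_{\{j_\ell\}}-1_{\{j_{\ell+1}\}}$ to $s_{i_\ell}$ for every $\ell$.

\section{Theoretical Analysis}

We begin with Algorithm~\ref{alg:main}. Its potential increases little in expectation, whereas a persistent disagreement would make it exponentially large.

\begin{proposition}[Main result]\label{prop:main}
Algorithm~\ref{alg:main} makes $T\lceil2\sqrt T\rceil$ calls per summand, in $T$ rounds. With $\beta=D/(nr)$, its output satisfies
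\[
\E F(A)-F^*\le\frac{2D\log(30nr)}{T},
\]
which is $16M\log(30nr)/T$ for $D=8M$. If $\Delta>0$, the choice $\beta=\Delta/(r\sqrt n)$ gives $\E F(A)-F^*\le10\Delta\sqrt n/T$.
\end{proposition}
\begin{proof}
For any $\beta>0$, define
\[
\Gamma=\sum_i\max_{s_i\in B(F_i)}\sum_j|s_{ij}-c_{ij}|\log\Big(1+\frac{3|s_{ij}-c_{ij}|}{\beta}\Big),\qquad R=2\beta nr+\Gamma .
\]
We show that the expected error is at most $2R/T$. Let $z$ be the indicator vector of a minimizer of $F$. At the end of iteration $t$, put
\[
W_t=\sum_{i,j}H_{\sigma_{ij}}(z_j),\quad P_t=\sum_{i,j}|\sigma_{ij}|,\quad
\Lambda_t=\sum_i\big[f_i(x_i^t)+c_i^\top(w^t-x_i^t)\big].
\]
Then $W_0=P_0=2\beta nr$. By Proposition~\ref{prop:cell}(a), these variables are bounded and $W_t\ge\frac34P_t$.

\emph{One iteration.} Condition on the state before iteration $t$. Let $\tilde x_i$ be the solution of~\eqref{eq:tv} that is rounded to $x_i^t$. By Proposition~\ref{prop:cell}(b), the first move changes the potential by $\sum_{i,j}\varphi_{ij}(x_{ij}^t)$, where $\varphi_{ij}(\xi)=g_{\sigma_{ij}}(\xi)(z_j-\xi)$. By Proposition~\ref{prop:cell}(c),
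\[
\varphi_{ij}''(\xi)=g_{\sigma_{ij}}''(\xi)(z_j-\xi)-2g_{\sigma_{ij}}'(\xi)\le8|\sigma_{ij}| .
\]
Taylor's formula and Proposition~\ref{prop:round} give $\E\varphi_{ij}(x_{ij}^t)\le\varphi_{ij}(\tilde x_{ij})+|\sigma_{ij}|/k^2$. By~\eqref{eq:vi} and unbiasedness,
\begin{align*}
\sum_j\varphi_{ij}(\tilde x_{ij})&\le f_i(z)-f_i(\tilde x_i)-c_i^\top(z-\tilde x_i)\\
&=\E\big[f_i(z)-f_i(x_i^t)-c_i^\top(z-x_i^t)\big].
\end{align*}
The choice of $w^t$ ensures $h_j(w_j^t)(z_j-w_j^t)\le0$. The second move therefore changes the potential by at most $\sum_ic_i^\top(z-w^t)$. Adding the two moves and removing the conditioning,
\begin{equation}\label{eq:step}
\E W_t\le\E W_{t-1}+F^*-\E\Lambda_t+\E P_{t-1}/k^2 .
\end{equation}

\emph{The cost of disagreement.} Let $\bar w^t=\frac1t\sum_{\tau\le t}w^\tau$ and $d_i=\sum_{\tau\le t}(w^\tau-x_i^\tau)$. Choose $s_i\in B(F_i)$ with $s_i^\top\bar w^t=f_i(\bar w^t)$. Since $s_i^\top x_i^\tau\le f_i(x_i^\tau)$,
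\[
tf(\bar w^t)\le\sum_{\tau\le t}\Lambda_\tau+\sum_{i,j}|s_{ij}-c_{ij}|\,|d_{ij}| .
\]
For $a\ge0$ and $\lambda>0$, maximizing over $\xi$ shows that $a\xi-\lambda e^\xi\le a\log(a/(e\lambda))$, with $0\log0=0$. Take $\lambda=\frac14\beta e^{-3/8}$ and note that $4e^{-5/8}<3$. Proposition~\ref{prop:cell}(d) then gives
\[
a|d_{ij}|\le\tfrac14|\sigma_{ij}|+a\log(1+3a/\beta).
\]
Thus, on every run of the algorithm,
\begin{equation}\label{eq:dis}
tf(\bar w^t)\le\sum_{\tau\le t}\Lambda_\tau+\tfrac14P_t+\Gamma .
\end{equation}

\emph{Control of the mass.} Sum~\eqref{eq:step} over the first $t$ iterations, and use~\eqref{eq:dis} and $W_t\ge\frac34P_t$. This yields
\begin{equation}\label{eq:rec}
t\big(\E f(\bar w^t)-F^*\big)+\tfrac12\E P_t\le R+\frac1{k^2}\sum_{\tau=0}^{t-1}\E P_\tau .
\end{equation}
The first term is nonnegative, and $P_0\le4R$. Suppose that $t\le T$ and $\E P_\tau\le4R$ for all $\tau<t$. As $k^2\ge4T$, the right side of~\eqref{eq:rec} is at most $2R$, so $\E P_t\le4R$. By induction, the right side is at most $2R$ for $t=T$. By~\eqref{eq:levels},
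\[
\E F(A)-F^*=\E f(\bar w^T)-F^*\le2R/T .
\]

\emph{Choice of $\beta$.} For $\beta=D/(nr)$, inequality~\eqref{eq:D} gives $\Gamma\le D\log(1+3nr)$. Hence $R\le D\log(4e^2nr)\le D\log(30nr)$. For the other choice, $\log(1+\xi)\le\xi$ and the coordinate bounds on bases give $\Gamma\le3\Delta^2/(r\beta)$. Hence $R\le5\Delta\sqrt n$.
\end{proof}

\paragraph{Comparison with constrained total variation.}
The second bound recovers the rate~\eqref{eq:kbp} with $O(\sqrt T)$ calls per iteration. The first bound can be much smaller. Consider two matroids of rank $\rho$ without loops or coloops, with rank functions $\rho_1$ and $\rho_2$. Their intersection problem corresponds to $F_1(A)=\rho_1(A)$ and $F_2(A)=\rho_2(V\setminus A)-\rho$. Here $\Delta\sqrt n=2n$ and $M=2\rho$ is valid, so the bound on calls drops from $O(n^2/\eta)$ to $O((\rho\log n/\eta)^{3/2})$.

\paragraph{Guarantees with oracles for minors.}
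The sets in Algorithm~\ref{alg:round} are nested, so they can also be found by bisection on $\ell$, as in~\cite{hochbaum,jegelka}. Each set is then sought between two known sets. There are $\lceil\log_2(k+1)\rceil$ levels of recursion, and the subproblems on one level have disjoint sets of undecided elements. Skipping those with no undecided element, an iteration takes $O(\min\{k,n\log k\})$ calls per summand.

Suppose further that a subproblem with $m$ undecided elements takes time $\mathcal T_i(m)$, where $\mathcal T_i$ is superadditive. The total oracle time is then $O(T\log(2T)\sum_i\mathcal T_i(n))$, that is, $\tilde O(M/\eta)$ full minimizations per summand.

\paragraph{Guarantees for integer values.}
In this case a nearly linear bound holds for the plain number of calls.

\begin{proposition}\label{prop:integer}
Let the $F_i$ and $c_i$ be integral, and let $D\ge1$. The algorithm of Section~\ref{sec:integer} returns a minimizer of $F$ after at most $(r+\lceil\log_2n\rceil)\,D\,(3+\log D)$ calls in total.
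\end{proposition}
\begin{proof}
\emph{Augmentation preserves the bases.} We have $j_L\notin S_{L-1}$. By downward induction, $j_\ell\notin S_{\ell-1}$ for all $\ell\ge1$, since otherwise $j_{\ell+1}\in S_\ell$. Fix $i$ and $A\subseteq V$. Write $K_\ell=K_{i,\ell}$ for $0\le\ell<L$, and put $K_{-1}=\varnothing$ and $K_L=V$. These sets form a tight chain. With $A_\ell=(A\cap K_\ell)\cup K_{\ell-1}$, submodularity gives
\[
G_i(A\cap K_\ell)\ge G_i(A_\ell)+G_i(A\cap K_{\ell-1}),
\qquad\text{so}\qquad G_i(A)\ge\sum_{\ell=0}^LG_i(A_\ell).
\]
Step $\ell$ increases $s_i(A)$ only if $i_\ell=i$, $j_\ell\in A$ and $j_{\ell+1}\notin A$. In that case $A_\ell$ contains $j_\ell$ but not $j_{\ell+1}$, because $K_{\ell-1}\subseteq S_\ell$. So $A_\ell$ is not tight, and $G_i(A_\ell)\ge1$. Thus $s_i(A)$ increases by at most $G_i(A)$, while $s_i(V)$ is unchanged.

The sum $s$ changes by $1_{\{j_0\}}-1_{\{j_L\}}$. Hence the nonnegative integer $\gamma=F^*-s_-(V)$ decreases by one.

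\emph{The output is optimal.} If $S_{\ell+1}=S_\ell$, then $S_\ell$ is tight for every $s_i$. It contains all negative coordinates of $s$ and no positive one. So $F(S_\ell)=s_-(V)\le F^*$.

\emph{Searches are short.} Consider the steps of one search at which $S_{\ell+1}\ne S_\ell$. At each of them $s(S_\ell)=s_-(V)$ and some $G_i(S_\ell)$ is positive, so
\[
\sum_iG_i(S_\ell)=F(S_\ell)-s_-(V)\ge\max(\gamma,1).
\]
Let $\hat s_i\in B(F_i)$ be tight on the chain $S_0\subseteq K_{i,0}\subseteq S_1\subseteq K_{i,1}\subseteq\cdots$. As $K_{i,\ell}$ is tight for both bases, $G_i(S_\ell)=(s_i-\hat s_i)(K_{i,\ell}\setminus S_\ell)$. These sets are disjoint and $(s_i-\hat s_i)(V)=0$. Therefore
\[
\sum_i\sum_\ell G_i(S_\ell)\le\tfrac12\sum_i\|s_i-\hat s_i\|_1\le D,
\]
and the search has at most $D/\max(\gamma,1)$ such steps.

Initially $\gamma\le\sum_iG_i(S_0)=\sum_i(\hat s_i-c_i)(S_0)\le D$. Summing over $\gamma=0,\dots,\lfloor D\rfloor$ and adding the halting step gives at most $D(2+\log D)+1$ steps. Each costs $r$ calls in the search and at most $\lceil\log_2n\rceil$ in the augmentation.
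\end{proof}

\section{Lower Bounds}

In this section $r=2$, algorithms may be randomized, and every call returns a certificate. An algorithm must work with any oracle whose answers are valid, even if they depend on earlier calls. We first show that Proposition~\ref{prop:integer} is optimal in $M$ up to logarithmic factors.

\begin{proposition}\label{prop:calls}
For every $n\ge4$ there is a family of integer-valued instances, with $M=2n$ and known integral bases, on which finding a minimizer with probability $1/2$ requires at least $(n-3)/4$ calls.
\end{proposition}
\begin{proof}
For $1\le\ell<n$, let $C_\ell=\{1,\dots,\ell\}$ and $I_\ell(A)=1[A\not\subseteq C_\ell]\cdot1[C_\ell\not\subseteq A]$. This is the cut function of a directed hyperedge, hence submodular. So is
\[
I_\ell(A)-1[A=C_\ell]=1[A\not\subseteq C_\ell]+1[C_\ell\not\subseteq A]-1 .
\]
For $a\in\{0,1\}^{n-1}$, the function $\Phi_a(A)=\sum_\ell\big(I_\ell(A)-a_\ell1[A=C_\ell]\big)$ is therefore submodular. It equals $-a_\ell$ at $C_\ell$, vanishes at $\varnothing$ and $V$, and lies in $[0,n-1]$ elsewhere. The vector $1_{\{n\}}-1_{\{1\}}$ is a greedy base of $\Phi_{(1,\dots,1)}$, hence a base of every $\Phi_a$.

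Take $F_1=\Phi_a$ and $F_2=\Phi_{a'}$. In the \emph{null} instance, $a$ is uniform and $a'=1-a$. The \emph{planted} instance is obtained by setting $a_{\ell^*}=a'_{\ell^*}=1$ at an independent uniform index $\ell^*$. Its only minimizer is $C_{\ell^*}$.

The oracle keeps a set $J$ of inspected indices, initially empty. For a call to $\Phi_a$, let $\hat a$ equal $a$ on $J$ and $1$ elsewhere, and compute an answer and a certificate for $\Phi_{\hat a}$ by a fixed rule. If the answer is $C_\ell$ with $\ell\notin J$, add $\ell$ to $J$, and start again if $a_\ell=0$. In all other cases return the pair. It is valid, since $\Phi_{\hat a}\le\Phi_a$ with equality at $V$ and at the returned set. Calls to $\Phi_{a'}$ are treated alike, with the same $J$.

On the null instance, each inspection reads a fresh fair bit and ends the call with probability $1/2$. After $Q$ calls, $\E|J|\le2Q$. The planted run is identical unless $\ell^*$ belongs to this $J$. It thus outputs $C_{\ell^*}$ with probability at most $(2Q+1)/(n-1)$.
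\end{proof}

Rescaling gives a lower bound of $\Omega(M/\eta)$ calls for real-valued summands. The next result extends it to parallel rounds, so the number of iterations in Proposition~\ref{prop:main} is optimal up to the logarithm. We now also allow exact total variation oracles, with or without a box, returning the solution and a base that certifies it. The construction combines a hidden random partition~\cite{bs} with a chain that alternates between the summands~\cite{ws}.

\begin{proposition}\label{prop:rounds}
Let $m\ge2$ and $Q\ge1$. There is a distribution on instances with $n=O(m^6\log(mQ))$ and $M=8m\eta$ on which any algorithm that makes at most $Q$ calls in $m-1$ rounds reaches error $\eta$ with probability at most $3/5$.
\end{proposition}
\begin{proof}
Let $q=\lceil256m^5\log(20mQ)\rceil$, $n=2mq$ and $\eta=q/2$. Partition $V$ uniformly into $2m$ ordered blocks of size $q$, and let $C_\ell$ be the union of the first $\ell$ blocks. Let $J_1$ and $J_2$ be the even and the odd integers in $[0,2m]$, with $m$ added to both. Define
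\[
h(\ell)=\frac{q\,\ell(2m-\ell)}{8m^2}\in[0,q/8],\qquad
E_i(A)=\min_{\ell\in J_i}\big\{|A\triangle C_\ell|+h(\ell)\big\},
\]
and $F_i=E_i-E_i(\varnothing)$. Each $E_i$ is submodular, because the $C_\ell$ form a chain and
\[
|A\triangle C|+|B\triangle C'|\ge|(A\cup B)\triangle(C\cup C')|+|(A\cap B)\triangle(C\cap C')| .
\]
Changing one element changes $E_i$ by at most one, so $M=2n=8m\eta$ is valid.

The sum $E_1+E_2$ is at most $q/4$ at $C_m$. It is at least $q$ at any set whose two minima are attained at different indices. Since $J_1\cap J_2=\{m\}$, every set $A$ with error at most $\eta$ satisfies $|A\triangle C_m|<q$.

Fix the coins of the algorithm and simulate it as follows. For a call to $F_i$ in round $t\in\{0,\dots,m-2\}$, take $\alpha\in\{t,t+1\}\cap J_i$. Let $\hat F_i\ge F_i$ be obtained by removing from $J_i$ the \emph{hidden} indices $\alpha<\ell<2m-\alpha$. This leaves the minima at $\varnothing$ and $V$ unchanged, as they are attained at the extreme indices. Answer the call for $\hat F_i$ by a fixed rule, with a point $x$ and a base $s$. By induction, the queries of round $t$ depend only on the first $t$ and last $t$ blocks, and $(x,s)$ depends only on the first $\alpha$ and last $\alpha$ blocks.

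We have $\|s\|_\infty\le1$, and
\begin{equation}\label{eq:hidden}
s(C_\ell)\le h(\ell)-E_i(\varnothing)
\end{equation}
for every $\ell\in J_i$ that is not hidden. Let $\ell$ be hidden, and condition on the first $\alpha$ and last $\alpha$ blocks. The mean of $s(C_\ell)$ is a convex combination of $s(C_\alpha)$ and $s(C_{2m-\alpha})$, hence at most $h(\alpha)-E_i(\varnothing)$. Moreover $h(\ell)-h(\alpha)\ge\lambda:=q/(8m^2)$. By Hoeffding's inequality~\cite{hoeffding}, a sum of at most $n$ numbers in $[-1,1]$, sampled without replacement, exceeds its mean by $\lambda$ with probability at most
\[
e^{-\lambda^2/(2n)}=e^{-q/(256m^5)}\le1/(20mQ).
\]
So with probability at least $9/10$, inequality~\eqref{eq:hidden} holds for all calls and all $\ell\in J_i$.

On this event, $s(A)\le s(C_\ell)+|A\triangle C_\ell|$ implies $s\in B(F_i)\subseteq B(\hat F_i)$. Thus $s$ also maximizes $s^\top x$ over $B(F_i)$. The other optimality conditions do not involve $F_i$, so all the simulated answers are valid. Let the true oracle return the simulated answer whenever it is valid.

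The simulated output $A$ does not depend on how the middle $2q$ elements are split into two blocks. Exchanging these blocks turns $Y$ disagreements with $C_m$ on them into $2q-Y$. Hence $|A\triangle C_m|<q$ has probability at most $1/2$, and the algorithm succeeds with probability at most $1/2+1/10$.
\end{proof}

\section{Conclusion}

Unbiased rounding of total variation, combined with multiplicative weights, minimizes a sum of submodular functions with $\tilde O((M/\eta)^{3/2})$ discrete calls per summand, in a nearly optimal number of rounds. For integer values, $\tilde O(M)$ calls per summand suffice, and this is nearly optimal for two summands. For real values, the gap between $M/\eta$ and $(M/\eta)^{3/2}$ remains open. The guarantee for Algorithm~\ref{alg:main} holds in expectation and comes without a dual certificate. A deterministic version, and an experimental comparison with~\cite{kbp}, are left for future work.

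\end{document}
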